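\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{cite}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{defi}{Definition}[section]
\newtheorem{lem}[defi]{Lemma}
\newtheorem{prop}[defi]{Proposition}
\newtheorem{thm}[defi]{Theorem}
\newtheorem{rem}[defi]{Remark}
\newtheorem{cor}[defi]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\CVaR}{\mathbb{P}\text{-CVaR}_{\varepsilon}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\im}{im}

\title{\LARGE \bf
Minimum Volume of Risk-Aware Ultimate Bounds\\ and Positively Invariant Sets
}
\author{Claude}
\date{Autonomous unpublished manuscript}

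\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
This paper determines how small an ultimate bound can be when it is defined by the worst-case Conditional Value-at-Risk (CVaR) at a small level $\eps$.
We consider a stable discrete-time linear system with $n$ states that is reachable from an i.i.d.\ disturbance. The disturbance has zero mean, a known covariance of rank $m$, and an otherwise unknown law.
The known balls and ellipsoids have volume of order $\eps^{-n/2}$.
We prove that, for each such system, the optimal order is $\eps^{-m/2}\ln^{q-1}(1/\eps)$, where $q$ is a rank invariant of the impulse response.
If the constant has to be uniform over all systems, after normalization by the stationary covariance, the optimal order is $\eps^{-\kappa/2}$ with $\kappa=\min\{n,\lfloor n/2\rfloor+m+1\}$.
In contrast, the order $\eps^{-n/2}$ cannot be improved for convex ultimate bounds, for merely uncorrelated disturbances, or for positively invariant sets of any shape.
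Extensions to bounded inputs and event-triggered control are also given.
\end{abstract}

\section{Introduction}\label{sec:intro}
A guarantee about rare events is paid for in space. The less risk one accepts, the larger the region that must be set aside for the state of a system.
The growth is especially fast when nothing is known about the disturbance beyond its mean and covariance.
It is therefore of interest to know how much of it is unavoidable.

Probabilistic ultimate bounds and invariant sets for linear systems go back to \cite{KofDS12}.
When two moments are known, the usual sets come from the Chebyshev inequality \cite{HewZ18,HewCWZ18}, and this approach extends to correlated disturbances \cite{FiaA21}.
Kishida \cite{Kis22} defined both notions through the worst-case Conditional Value-at-Risk (CVaR) and showed that certain balls have these properties.
Later work treats general risk functionals \cite{ChaK22}, sub-Gaussian disturbances \cite{LiuJC24}, multiplicative uncertainty \cite{MouII26}, and numerical worst-case probability bounds for a given unsafe set \cite{LouC26}.
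For $n$ states and risk level $\eps$, the two-moment balls and ellipsoids have volume of order $\eps^{-n/2}$, and the sharpness of multivariate Chebyshev inequalities \cite{MarO60} suggests that this is final.
However, two features of \cite{Kis22} leave room for improvement.
Its definitions admit sets of arbitrary shape, while its theorems use balls.
Its model has independent and identically distributed (i.i.d.) disturbances, while its analysis takes the worst case over all uncorrelated sequences.

This paper determines, up to constant factors as $\eps\to0$, what these two features are worth for stable reachable systems.
Let $m$ be the rank of the disturbance covariance.
Neither feature alone changes the order $\eps^{-n/2}$, and for positive invariance the two together do not change it either (Theorem \ref{thm:no}).
For ultimate boundedness, the two together lower it to $\eps^{-m/2}$ times a power of $\ln(1/\eps)$ that we identify, and no further (Theorem \ref{thm:fixed}).
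With one disturbance channel, the optimal volume is thus of order $\eps^{-1/2}\ln^{n-1}(1/\eps)$.
The constant in this result depends on the system.
The best exponent that holds with a single constant for all systems of given dimensions, relative to the stationary covariance, is $\frac12\min\{n,\lfloor n/2\rfloor+m+1\}$ (Theorem \ref{thm:unif}).
Hence the Chebyshev exponent admits a uniform improvement exactly when $n\geq 2m+3$.
To our knowledge, these two volume laws are new.

Several ideas are borrowed.
Chebyshev inequalities that exploit independence appear already in \cite{BirRZ47}.
That large values of a heavy-tailed moving average come from a few large innovations is well known for regularly varying laws, see \cite{ResR14}. Here the law is arbitrary, and the estimates have to be uniform over it.
We also use bases of maximal determinant, as in barycentric spanners \cite{AweK08}, the volume of hyperbolic crosses \cite{DunTU18}, and Vitushkin's cell-counting argument \cite{YomC04}.

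Section \ref{sec:pre} collects notation and tools.
Section \ref{sec:stab} proves the main results, and Section \ref{sec:rob} adds bounded inputs.
Section \ref{sec:event} gives a consequence for event-triggered control and an example. Section \ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:pre}
\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $\|\cdot\|_\infty$ for the maximum norm, and $\|\cdot\|_F$ for the Frobenius norm.
The closed ball with center $x$ and radius $r$ is $\cB(x,r)$, the standard unit vectors are $e_i$, Lebesgue measure is $\vol$, and $x^+=\max\{x,0\}$.
For a risk level $\eps\in(0,1)$, put
\begin{align*}
s=\eps^{-1/2},\qquad \ell=\ln(1/\eps).
\end{align*}
The relation $X\lesssim Y$ means that $X\leq CY$ for all $\eps\leq\eps_0$, where $C,\eps_0>0$ depend only on the system matrices. We write $X\asymp Y$ if also $Y\lesssim X$.
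Positive constants $c_n,C_n$ depend only on $n$ and may change between occurrences.

\subsection{Conditional Value-at-Risk}
Let $\mathcal{P}$ be the set of laws on $\R^m$ with mean zero and covariance $I_m$.
For a sequence of $t$ disturbances, we distinguish the set of i.i.d.\ laws
\begin{align*}
\mathcal{I}_t=\{\mu^{\otimes t}:\mu\in\mathcal{P}\}
\end{align*}
from the larger set $\mathcal{P}_t$ of all laws on $\R^{mt}$ with mean zero and covariance $I_{mt}$.

\begin{defi}[Conditional Value-at-Risk \cite{RocU00}]
The CVaR of a real random variable $L$ under $\PP$ is
\begin{align*}
\CVaR[L]=\inf_{\beta\in\R}\Big\{\beta+\frac1\eps\EE_{\PP}[(L-\beta)^+]\Big\}.
\end{align*}
Its supremum over a set of laws is the worst-case CVaR.
\end{defi}

Only two standard properties are needed.
\begin{lem}[Bounds for CVaR]\label{lem:cvar}
(i) If $L\leq G-c/\eps$, where $G\geq0$ and $\EE[G]\leq c$, then $\CVaR[L]\leq0$.
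(ii) If $\CVaR[L]\leq0$, then $\PP[L>0]\leq\eps$.
\end{lem}
\begin{proof}
For (i), take $\beta=-c/\eps$.
For (ii), suppose $\PP[L>0]>\eps$. Then $\PP[L\geq\eta]\geq\eps$ for some $\eta>0$, and the expression to be minimized is at least $\beta+(\eta-\beta)^+\geq\eta$.
\end{proof}

\subsection{Useful Results}
\begin{lem}[Basis of maximal determinant]\label{lem:basis}
Suppose the vectors $u_1,u_2,\dots$ span $\R^n$ and tend to zero. Then some $n$ of them form a basis in which every $u_j$ has all its coordinates in $[-1,1]$.
\end{lem}
\begin{proof}
The largest absolute determinant of $n$ of the vectors is positive, and it is attained because $u_j\to0$. Apply Cramer's rule to a maximizer.
\end{proof}

\begin{lem}[Hyperbolic crosses]\label{lem:cross}
(i) Let $a_1,\dots,a_p$ be positive integers with sum at most $n$, whose maximum $a$ is attained $b$ times. For $r\geq2$, the set of $(y_1,\dots,y_p)$ with $y_i\in\R^{a_i}$ and
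\begin{align}
\prod_{i=1}^p\max\{1,\|y_i\|_\infty\}\leq r \label{eq:cross}
\end{align}
has volume at most $C_nr^a(\ln r)^{b-1}$.

(ii) For $1\leq b\leq n$, let $\cZ_b$ be the set of $z\in(\R^m)^b$ with
\begin{align}
\min_i\|z_i\|\geq\ell,\qquad \prod_{i=1}^b\|z_i\|\leq\frac{s}{2(4b)^{b/2}}. \label{eq:Z}
\end{align}
Then $\vol\cZ_b\gtrsim s^m\ell^{b-1}$.
\end{lem}
\begin{proof}
(i) Let $a_1=a$. The part of the set on which $2^{j_i}\leq\max\{1,\|y_i\|_\infty\}<2^{j_i+1}$ for all $i$ has volume at most $4^n2^{\sum a_ij_i}$, and it is empty unless $\sum j_i\leq\log_2r$.
Summing first over $j_1$ gives the bound
\begin{align*}
C_nr^a\prod_{i=2}^p\ \sum_{0\leq j\leq\log_2r}2^{-(a-a_i)j}.
\end{align*}
Here $b-1$ factors are at most $1+\log_2r$, and the others are at most $2$.

(ii) Restrict $z_2,\dots,z_b$ to the shell $\ell\leq\|z_i\|\leq s^{1/(2b)}$.
For small $\eps$, the vector $z_1$ then ranges over a shell whose outer radius is at least $2\ell$, so its volume is $\gtrsim s^m\prod_{i\geq2}\|z_i\|^{-m}$.
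The integral of $\|z_i\|^{-m}$ over its shell is a constant multiple of $\ell/(4b)-\ln\ell\gtrsim\ell$.
\end{proof}

The next inequality bounds a quantity of degree four by second moments alone.
\begin{lem}[One dominant summand]\label{lem:two}
Let $X_1,\dots,X_t$ be independent zero-mean random vectors in $\R^n$ with $\sum_k\EE\|X_k\|^2\leq v$, and let $S=\sum_kX_k$.
Let $\delta$ be the distance to a fixed set that almost surely contains every $\R X_k$. Then
\begin{align*}
\EE\big[\|S\|^2\delta(S)^2\big]\leq6v^2.
\end{align*}
\end{lem}
\begin{proof}
Write $SS^\top=Q+\sum_kX_kX_k^\top$ with
\begin{align*}
Q=\sum_{k<l}(X_kX_l^\top+X_lX_k^\top).
\end{align*}
The terms of $Q$ are square integrable and mutually orthogonal, because the $X_k$ are independent and centered. Hence $\EE\|Q\|_F^2\leq4\sum_{k<l}\EE\|X_k\|^2\,\EE\|X_l\|^2\leq2v^2$.

Let $X_*$ be the first summand of largest norm, and put $W=\sum_{k\neq*}\|X_k\|^2$.
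Expanding the square and using $\|X_k\|^4\leq\|X_k\|^2\|X_*\|^2$ gives $W^2\leq\sum_{k\neq l}\|X_k\|^2\|X_l\|^2$. Thus $\EE[W^2]\leq v^2$.
If $\Pi$ is the orthogonal projection onto $X_*^\perp$, then
\begin{align*}
\delta(S)\|S\|\leq\|\Pi S\|\,\|S\|=\|\Pi SS^\top\|_F\leq\|Q\|_F+W.
\end{align*}
Minkowski's inequality and $(\sqrt2+1)^2<6$ give the claim.
\end{proof}

We also quote the uniform finiteness property that follows from the o-minimality of the real exponential field.
\begin{prop}[Uniform finiteness \cite{Wil96,Dri98}]\label{prop:omin}
If $\mathcal{X}\subset\R^p\times\R^n$ is first-order definable in $(\R,+,\cdot,<,\exp)$, then the number of connected components of $\{x:(\theta,x)\in\mathcal{X}\}$ has a finite upper bound independent of $\theta\in\R^p$.
\end{prop}

\section{Linear System without Inputs}\label{sec:stab}
We first find the optimal volume for a given system, then the optimal bound over all systems, and finally the cases in which no improvement is possible.

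\subsection{System Model}
Consider
\begin{align}
x_{t+1}=Ax_t+Ew_t, \label{eq:sys}
\end{align}
where $x_t\in\R^n$, the initial state is deterministic, and the $w_t\in\R^m$ are i.i.d.\ with an unknown law in $\mathcal{P}$.
Throughout, $A$ is Schur, $(A,E)$ is reachable, and $E$ has full column rank $m$.
The identity covariance and the rank condition are only normalizations. An additive disturbance with any covariance of rank $m$ is covered by factoring that covariance as $EE^\top$.

With $E_k=A^kE$, the solution is
\begin{align}
x_t=A^tx_0+S_t,\qquad S_t=\sum_{k=0}^{t-1}E_kw_{t-1-k}.
\end{align}
We call $k$ the lag. The stationary covariance is $P=\sum_{k\geq0}E_kE_k^\top\succ0$.

\subsection{Ultimate Boundedness}
The following is the definition of \cite{Kis22}, with the supremum taken over $\mathcal{I}_t$ instead of its relaxation $\mathcal{P}_t$.
\begin{defi}[Ultimate bound]\label{def:ub}
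Let $f:\R^n\to\R$ be Borel. The set $\cD=\{x:f(x)\leq0\}$ is an ultimate bound if to each $x_0$ there corresponds a time $T$ with
\begin{align}
\sup_{\PP\in\mathcal{I}_t}\CVaR[f(x_t)]\leq0,\quad\forall t\geq T. \label{eq:ub}
\end{align}
The infimum of $\vol\cD$ over all such $f$ is denoted by $V(\eps)$.
\end{defi}

By Lemma \ref{lem:cvar}(i), the Chebyshev ellipsoid
\begin{align}
\{x:x^\top P^{-1}x\leq c/\eps\} \label{eq:cheb}
\end{align}
is an ultimate bound for every $c>n$, even over $\mathcal{P}_t$.
As $c\downarrow n$, its volume tends to $\vol\cB(0,1)\,(n/\eps)^{n/2}\sqrt{\det P}$.
The balls of \cite{Kis22} have squared radius above $\Tr(P)/\eps$, so their volume exceeds this limit by the arithmetic-geometric mean inequality.

\begin{defi}[Number of independent lags]
Let $q$ be the largest integer for which there are lags $k_1<\dots<k_q$ such that $[E_{k_1}\ \cdots\ E_{k_q}]$ has rank $mq$.
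\end{defi}

Clearly $1\leq q\leq n/m$, and $q=n$ if $m=1$.
The lags need not be consecutive. For the shift $Ae_i=e_{i+1}$, $Ae_4=0$ on $\R^4$ and $E=[e_1\ e_2]$, the value $q=2$ is attained by the lags $0,2$ but not by $0,1$.

\begin{thm}[Minimum volume]\label{thm:fixed}
For the system \eqref{eq:sys},
\begin{align}
V(\eps)\asymp\eps^{-m/2}\ln^{q-1}(1/\eps).
\end{align}
This order is attained by a compact set with a continuous $f$ that grows at least quadratically.
\end{thm}

The proof uses one lemma for each direction.
The function $x^\top P^{-1}x$ in \eqref{eq:cheb} is the least energy $\sum_k\|z_k\|^2$ needed to reach $x$. We replace this sum by a product.
Fix $\gamma\in(0,1)$ such that $\gamma^2$ exceeds the spectral radius of $A$, and define
\begin{align}
F(x)=\inf\Big\{\prod_{k\geq0}\big(1+\gamma^{2k}\|z_k\|^2\big):x=\sum_{k\geq0}E_kz_k\Big\}, \label{eq:F}
\end{align}
where the sequences $(z_k)$ have finite support. Let $\Theta=\prod_{k\geq0}(1+m\gamma^{2k})<\infty$.

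\begin{lem}[An ultimate bound]\label{lem:F}
The function $F$ is continuous and satisfies $F(x)\gtrsim\|x\|^2$. With $f=F-2\Theta/\eps$, the set $\cD_\eps=\{f\leq0\}$ is an ultimate bound, and $\vol\cD_\eps\lesssim s^m\ell^{q-1}$.
\end{lem}
\begin{proof}
By reachability, $F$ is finite, and each $y\in\R^n$ equals $\sum_{k<n}E_k\eta_k$ with $\sum\|\eta_k\|\leq C\|y\|$.
Since $r\mapsto\ln(1+r^2)$ is $1$-Lipschitz, adding $(\eta_k)$ to a sequence in \eqref{eq:F} gives $F(x+y)\leq e^{C\|y\|}F(x)$. Thus $F$ is continuous.
Every sequence in \eqref{eq:F} satisfies
\begin{align*}
\|x\|\leq\Big(\sum_k\gamma^{-k}\|E_k\|\Big)\max_k\gamma^k\|z_k\|,
\end{align*}
which gives the quadratic growth.
Taking $z_k=w_{t-1-k}$ for $k<t$ and using independence, we obtain
\begin{align}
\EE[F(A^tx_0+S_t)]\leq e^{C\|A^tx_0\|}\Theta\leq2\Theta \label{eq:EF}
\end{align}
from some time on that does not depend on the law. By Lemma \ref{lem:cvar}(i), $\cD_\eps$ is an ultimate bound.

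To estimate its volume, put $g_{k,i}=\gamma^{-2k}E_ke_i$ for $k\geq0$ and $1\leq i\leq m$. The choice of $\gamma$ gives $\sum_{k,i}\|g_{k,i}\|<\infty$.
Let $x\in\cD_\eps$. Choose a sequence in \eqref{eq:F} whose product is at most $3\Theta/\eps$, and put $R_k=\max\{1,\gamma^k\|z_k\|\}$. Then $\prod_kR_k\leq\sqrt{3\Theta}\,s$ and
\begin{align}
x=\sum_{k,i}\lambda_{k,i}R_kg_{k,i},\qquad|\lambda_{k,i}|=\frac{\gamma^{2k}|z_{k,i}|}{R_k}\leq\gamma^k. \label{eq:rep}
\end{align}
Apply Lemma \ref{lem:basis} to the vectors $R_kg_{k,i}$, and let $I$ be the index set of the resulting basis. With $c_1=m/(1-\gamma)\geq\sum|\lambda_{k,i}|$, we get
\begin{align}
x=c_1\sum_{(k,i)\in I}y_{k,i}\,g_{k,i},\qquad|y_{k,i}|\leq R_k. \label{eq:basisrep}
\end{align}
Group the coordinates of $y$ by lag. Then $y$ lies in a cross \eqref{eq:cross} with $r=\sqrt{3\Theta}\,s$, and this cross depends only on $I$.
Each group has at most $m$ coordinates. At most $q$ groups have exactly $m$, because the vectors indexed by $I$ are linearly independent.
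By Lemma \ref{lem:cross}(i), the cross has volume $\lesssim s^m\ell^{q-1}+s^{m-1}\ell^{n-1}\lesssim s^m\ell^{q-1}$, uniformly in $I$.
By Hadamard's inequality, the linear map in \eqref{eq:basisrep} multiplies volume by at most $c_1^n\prod_I\|g_{k,i}\|$.
The sum of these factors over all $I$ is at most $(c_1\sum_{k,i}\|g_{k,i}\|)^n$, which is finite.
\end{proof}

For the lower bounds, call a Borel set $\cD$ \emph{covering} if, for every law in $\mathcal{P}$, we have $\PP[S_t\notin\cD]\leq\eps$ for all large $t$.
Every ultimate bound is covering, by Lemma \ref{lem:cvar}(ii) with $x_0=0$.

We test covering sets with the following laws.
Let $\zeta$ be a zero-mean random vector in $\R^m$ with covariance $\Sigma\preceq I_m/2$.
Adding an independent centered Gaussian vector with covariance $I_m-\Sigma$ yields a law in $\mathcal{P}$, under which
\begin{align}
S_t=\Gamma+\sum_{k<t}E_k\zeta_k. \label{eq:split}
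\end{align}
Here the $\zeta_k$ are independent copies of $\zeta$, and $\Gamma$ is a centered Gaussian vector independent of them.
For large $t$, the covariance of $\Gamma$ lies between $P/4$ and $P$, so its density satisfies
\begin{align}
\varphi(x)\leq(\det P)^{-1/2}\exp\Big(-\frac{\|x\|^2}{2\Tr P}\Big). \label{eq:dens}
\end{align}
If $\cD$ is covering and $t$ is large, then any event $\cE$ satisfies
\begin{align}
\PP[\cE]\geq2\eps\ \Longrightarrow\ \PP[S_t\in\cD\mid\cE]\geq1/2. \label{eq:cond}
\end{align}

\begin{lem}[Local volume]\label{lem:thick}
Fix $b\leq n$ distinct lags, and let $M=[E_{k_1}\ \cdots\ E_{k_b}]$ and $r_0=1+2\sqrt{\Tr P}$.
For all sufficiently small $\eps$, every covering set $\cD$ and every $z\in\cZ_b\cup\{0\}$ satisfy
\begin{align}
\vol\big(\cD\cap\cB(Mz,r_0)\big)\geq\tfrac14\sqrt{\det P}. \label{eq:thick}
\end{align}
\end{lem}
\begin{proof}
Let $z\in\cZ_b$. Give $\zeta$ the mass $p_i=1/(4b\|z_i\|^2)$ at each of $z_i$ and $-z_i$, adding masses if points coincide, and put the remaining mass at $0$.
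Its covariance is $\sum_i2p_iz_iz_i^\top\preceq I_m/2$, and $\PP[\zeta\neq0]\leq1/(2\ell^2)$.

Since $\|E_k\|$ decays geometrically, there is an integer $N=O(\ell)$, independent of $z$, with $N>\max_ik_i$ and $s\sum_{k\geq N}\|E_k\|\leq1$. Take $t\geq N$ large.
Let $\cE$ be the event that $\zeta_{k_i}=z_i$ for all $i$ and $\zeta_k=0$ for all other $k<N$. By \eqref{eq:Z}, for small $\eps$,
\begin{align*}
\PP[\cE]\geq\Big(1-\frac{N}{2\ell^2}\Big)\prod_ip_i\geq\frac12\cdot4\eps.
\end{align*}
As $\|\zeta\|\leq s$, the sum in \eqref{eq:split} is within distance $1$ of $Mz$ on $\cE$.
For $z=0$, the same two facts hold with $\zeta=0$ and the sure event.

Markov's inequality gives $\PP[\|\Gamma\|>r_0-1]\leq1/4$.
Together with \eqref{eq:cond}, this shows that $S_t\in\cD\cap\cB(Mz,r_0)$ with conditional probability at least $1/4$ given $\cE$.
The conditional density of $S_t$ is at most $(\det P)^{-1/2}$ by \eqref{eq:dens}, and \eqref{eq:thick} follows.
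\end{proof}

\noindent\emph{Proof of Theorem \ref{thm:fixed}:}
Lemma \ref{lem:F} gives the upper bound.
For the lower bound, choose $q$ lags for which $M$ is injective, and integrate \eqref{eq:thick} over $z\in\cZ_q$. By Fubini's theorem,
\begin{align}
\frac{\sqrt{\det P}}{4}\vol\cZ_q\leq\int_{\cD}\vol\{z:\|Mz-x\|\leq r_0\}\,dx. \label{eq:fub}
\end{align}
Injectivity bounds the integrand by a constant. Thus $\vol\cD\gtrsim\vol\cZ_q\gtrsim s^m\ell^{q-1}$ by Lemma \ref{lem:cross}(ii).
\hfill$\blacksquare$

\subsection{Ultimate Boundedness Uniformly over Systems}
The constants in Theorem \ref{thm:fixed} depend on $(A,E)$, whereas the volume of \eqref{eq:cheb} depends on the system only through $\sqrt{\det P}$.
To compare the two on equal terms, fix $1\leq m\leq n$ and define
\begin{align*}
\bar V(\eps)=\sup_{(A,E)}\frac{V(\eps)}{\sqrt{\det P}},
\end{align*}
where the supremum is over all systems \eqref{eq:sys} of these dimensions. The ratio is invariant under linear changes of the state coordinates. Put
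\begin{align*}
h=\lfloor n/2\rfloor,\qquad\kappa=\min\{n,\,h+m+1\}.
\end{align*}
The exponent $\kappa$ counts the parameters of the response $E_kw$ to a single impulse: at most $h$ phases, the $m$ entries of $w$, and the elapsed time.
Let $\delta(x)$ be the distance from $x$ to $\bigcup_{k\geq0}\im E_k$.

\begin{lem}[Tube around the impulse responses]\label{lem:tube}
For all $(A,E)$ and $0<\eta\leq R$,
\begin{align*}
\vol\{x:\|x\|\leq R,\ \delta(x)<2\eta\}\leq C_nR^\kappa\eta^{n-\kappa}.
\end{align*}
\end{lem}
\begin{proof}
The case $\kappa=n$ is trivial, so let $\kappa=h+m+1<n$.
Pairing conjugate eigenvalues in the Jordan form of $A$ gives
\begin{align*}
E_k=\sum_{j=1}^{h+n}e^{\alpha_jk}\operatorname{Re}\big(\omega_j^kQ_j(k)\big),\qquad k\geq n.
\end{align*}
Here $\alpha_j\in\R$, $|\omega_j|=1$, $\omega_j=\pm1$ for $j>h$, and the $Q_j$ are complex matrix polynomials of degree less than $n$, possibly zero.
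Let $\cS$ consist of the subspaces $\im E_k$, $k<n$, and all points
\begin{align*}
\sum_{j=1}^{h+n}e^{\alpha_j\tau}\operatorname{Re}\big(u_jQ_j(\tau)\big)w
\end{align*}
with $\tau\in\R$, $w\in\R^m$, $|u_j|=1$, and $u_j=\pm1$ for $j>h$.
Then $\cS$ contains every $\im E_k$.
It is a finite union of smooth images of manifolds of dimension at most $\kappa$, so its projection onto any $\kappa+1$ coordinates is a null set.

Consider a grid of closed cubes of side $\eta$. A flat of codimension $j$ is obtained by fixing $j$ coordinates at grid values.
For almost every translate of the grid, $\cS$ meets no flat of codimension greater than $\kappa$. Fix such a translate.
The intersections of $\cS$ with affine subspaces form a definable family, whose parameters are the $\alpha_j$, the coefficients of the $Q_j$, the matrices $E_0,\dots,E_{n-1}$, and the equations of the subspace.
By Proposition \ref{prop:omin}, each intersection has at most $C_n$ components.

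Take a cube that meets $\cS\cap\cB(0,3R)$. Among its faces that meet $\cS$, including the cube itself, choose one of least dimension, and let $H$ be the flat that it spans.
Then $H$ has codimension at most $\kappa$.
The relative boundary of the face misses $\cS$, so the face contains a whole component of $\cS\cap H$.
There are at most $2^n(9R/\eta)^\kappa$ possible flats $H$, and each component lies in at most $2^n$ cubes.
Hence at most $C_n(R/\eta)^\kappa$ cubes meet $\cS\cap\cB(0,3R)$.
The concentric cubes of side $5\eta$ cover the set in the statement.
\end{proof}

\begin{thm}[Uniform minimum volume]\label{thm:unif}
For $1\leq m\leq n$ and $0<\eps\leq1/8$,
\begin{align}
c_n\eps^{-\kappa/2}\leq\bar V(\eps)\leq C_n\eps^{-\kappa/2}.
\end{align}
The lower bound remains true if the supremum is restricted to $\|A\|<1$.
\end{thm}
\begin{proof}
\emph{Upper bound.}
Choose coordinates with $P=I_n$, and let
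\begin{align*}
G(x)=(1+\|x\|^2)(1+\delta(x)^2).
\end{align*}
Lemma \ref{lem:two} with $v=n$ and the inequality $\delta(x)\leq\|x\|$ give $\EE[G(S_t)]\leq1+2n+6n^2\leq9n^2$.
Since $\ln G$ is $2$-Lipschitz, $\EE[G(x_t)]\leq18n^2$ as soon as $e^{2\|A^tx_0\|}\leq2$.
By Lemma \ref{lem:cvar}(i), $\cD=\{G\leq r^2\}$ with $r^2=18n^2/\eps$ is an ultimate bound.

If $x\in\cD$ and $2^j\leq\max\{1,\delta(x)\}<2^{j+1}$, then
\begin{align*}
2^j\leq\max\{1,\|x\|\}\leq2^{-j}r.
\end{align*}
Apply Lemma \ref{lem:tube} with $\eta=2^j$ and $R=2^{-j}r$. Because $2\kappa>n$,
\begin{align*}
\vol\cD\leq C_nr^\kappa\sum_{j\geq0}2^{j(n-2\kappa)}\leq C_n\eps^{-\kappa/2}.
\end{align*}

\emph{Lower bound.}
We use lightly damped oscillators.
Put $\nu=n-h$ and view $\R^n=\mathbb{C}^h\times\R^{\nu-h}$ as a product of $\nu$ blocks.
Define $\bar E$ and $\alpha_1,\dots,\alpha_\nu$ by
\begin{align*}
(\bar Ew)_j&=w^{(j)}+\mathrm{i}\,w^{(\nu+j)},&\alpha_j&=1&&(j\leq m),\\
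(\bar Ew)_j&=w^{(1)},&\alpha_j&=2&&(j>m),
\end{align*}
where $w^{(l)}$ is the $l$th entry of $w$ and is read as zero for $l>m$.
Choose $\theta_1,\dots,\theta_h,2\pi$ rationally independent, and put $\theta_\nu=0$ if $n$ is odd.
For an integer $N\geq1$, let $A$ multiply block $j$ by $\exp(-\alpha_j/N+\mathrm{i}\theta_j)$, and let $E=\bar E/\sqrt N$.
Then $E$ has rank $m$ and $\|A\|=e^{-1/N}<1$.
The eigenvalues of $A$ are distinct and every block is excited, so $(A,E)$ is reachable.
Since $\|\bar E\|_F^2\leq n$, we have $\Tr P\leq n/(N(1-e^{-2/N}))\leq2n$.

Let the first $\min\{m,\nu\}$ entries of $u\in\R^m$ be independent and uniform on $[1,2]$, and let the others be zero.
With probability $4\eps/N$, let $\zeta=\pm R\sqrt N\,u$ with a fair sign and $R^2=1/(32m\eps)$. Otherwise let $\zeta=0$.
Its covariance is at most $16m\eps R^2I_m=I_m/2$.
The event $\cE$ that exactly one of $\zeta_0,\dots,\zeta_{N-1}$ is nonzero has probability at least $4\eps(1-4\eps)\geq2\eps$.
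Given $\cE$, the first $N$ terms of the sum in \eqref{eq:split} add up to $RY_N$, where
\begin{align*}
Y_N=\pm A^J\bar Eu
\end{align*}
and $J$ is uniform on $\{0,\dots,N-1\}$ and independent of $u$ and the sign. The vector $Y_N$, the remaining terms, and $\Gamma$ are conditionally independent.
Hence \eqref{eq:dens} and \eqref{eq:cond} imply
\begin{align}
\frac12\leq\frac{V(\eps)}{\sqrt{\det P}}\,\sup_x\EE\big[e^{-\|x-RY_N\|^2/(4n)}\big]. \label{eq:low}
\end{align}

Let $N\to\infty$ with $\eps$ fixed.
By Weyl's equidistribution theorem, $(J/N,e^{\mathrm{i}J\theta_1},\dots,e^{\mathrm{i}J\theta_h})$ converges in law to a uniform $\tau\in[0,1]$ and $h$ uniform phases, all independent.
Thus $Y_N$ converges in law to a vector $Y$ whose blocks have moduli $e^{-\alpha_j\tau}(\bar Eu)_j\in[e^{-2},2]$, and whose $h$ phases are uniform, mutually independent, and independent of the moduli.
The logarithms of the first $\min\{\nu,m+1\}$ moduli are $\ln u_j-\tau$ for $j\leq\min\{m,\nu\}$ and, if $\nu>m$, also $\ln u_1-2\tau$.
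These are linearly independent forms in variables with a bounded, compactly supported joint density. So these moduli have a bounded joint density.
Since $h+\min\{\nu,m+1\}=\kappa$, it follows that $\PP[Y\in\cB(y,\eta)]\leq C_n\eta^\kappa$ for all $y$ and $\eta>0$. Therefore, for all $x$,
\begin{align*}
\EE\big[e^{-\|x-RY\|^2/(4n)}\big]&\leq C_n\sum_{j\geq0}e^{-j^2/(4n)}\Big(\frac{j+1}{R}\Big)^\kappa\\
&\leq C_nR^{-\kappa}.
\end{align*}
The functions of $Y_N$ in \eqref{eq:low} are bounded and Lipschitz uniformly in $x$, so their expectations converge uniformly in $x$.
For large $N$, \eqref{eq:low} gives $V(\eps)/\sqrt{\det P}\geq c_nR^\kappa\geq c_n\eps^{-\kappa/2}$.
\end{proof}

\subsection{Positive Invariance}
We again take the definition from \cite{Kis22} and restrict it to i.i.d.\ laws.
\begin{defi}[Positively invariant set]
Let $f$ be continuous. A nonempty set $\cD=\{f\leq0\}$ is positively invariant if $\sup_{\PP\in\mathcal{I}_t}\CVaR[f(x_t)]\leq0$ whenever $x_0\in\cD$ and $t\geq1$.
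\end{defi}

The next result shows that the gain of Theorem \ref{thm:fixed} needs both nonconvexity and independence, and that it does not extend to invariance.
Part (ii) is essentially the classical sharpness of the Chebyshev inequality \cite{MarO60}. Part (iii) reverses the passage from robust to probabilistic invariance in \cite{HewCWZ18}.

\begin{thm}[Cases without improvement]\label{thm:no}
For the system \eqref{eq:sys}, the infimal volume is $\asymp\eps^{-n/2}$ in each of the following classes:
(i) convex ultimate bounds;
(ii) ultimate bounds of any shape, with $\mathcal{P}_t$ in place of $\mathcal{I}_t$;
(iii) positively invariant sets of any shape.
\end{thm}
\begin{proof}
The ellipsoid \eqref{eq:cheb} gives the upper bounds in (i) and (ii).
For (iii), we follow \cite{Kis22}. Choose coordinates with $\|A\|\leq a$ for some $a\in(0,1)$. If $\|x_0\|\leq r$ and $t\geq1$, convexity gives $\|x_t\|^2\leq ar^2+\|S_t\|^2/(1-a)$.
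By Lemma \ref{lem:cvar}(i), the ball with $r^2=\Tr(P)/(\eps(1-a)^2)$ is positively invariant.

For the lower bound in (i), choose linearly independent columns $g_1,\dots,g_n$ of $[E_0\ \cdots\ E_{n-1}]$.
For small $\eps$ we have $se_i/4\in\cZ_1$. By Lemma \ref{lem:thick}, $\cD$ has a point within distance $r_0$ of each of $0,sg_1/4,\dots,sg_n/4$.
These points span a simplex of volume $\gtrsim s^n$.

For (ii) and (iii), let $\eps<1/4$ and let $z$ be a vector of any length with $\|z\|\leq s/2$.
Put mass $2\eps$ at each of $\pm z$, and distribute the remaining mass as a centered Gaussian with covariance $(I-4\eps zz^\top)/(1-4\eps)$.
This law has mean zero and identity covariance.
By Lemma \ref{lem:cvar}(ii), the state produced by its atom $z$ must belong to $\cD$.
In case (ii), using such laws on $\R^{mt}$ with $x_0=0$ shows that $\cD$ contains
\begin{align}
\Big\{\sum_{k<n}E_kz_k:\sum_{k<n}\|z_k\|^2\leq s^2/4\Big\}. \label{eq:reach}
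\end{align}
In case (iii), using them on $\R^m$ shows that $Ax+Ez\in\cD$ whenever $x\in\cD$ and $\|z\|\leq s/2$. After $n$ iterations, $\cD$ contains a translate of \eqref{eq:reach}.
By reachability, this set has volume $\gtrsim s^n$.
\end{proof}

\begin{rem}
The lower bounds use CVaR only through Lemma \ref{lem:cvar}(ii). Hence the three theorems also hold with the chance constraint $\PP[x_t\notin\cD]\leq\eps$ in place of the CVaR constraint.
The upper bounds do not use that the $w_t$ have the same law.
\end{rem}

\section{Linear System with Bounded Inputs}\label{sec:rob}
We now determine the joint dependence of the volume on the risk level and the size of an additional input.

\subsection{System Model}
Consider
\begin{align}
x_{t+1}=Ax_t+Dv_t+Ew_t,\qquad\|v_t\|\leq d, \label{eq:sysv}
\end{align}
with $A$, $E$ and $w_t$ as in \eqref{eq:sys}. The input $v_t$ may be any Borel function of $x_0,w_0,\dots,w_t$ that obeys the bound.

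\subsection{Ultimate Boundedness}
An ultimate bound for \eqref{eq:sysv} has to satisfy \eqref{eq:ub} for all inputs, with $T$ independent of the input. Let $V(\eps,d)$ be the infimal volume.

\begin{thm}[Minimum volume with inputs]\label{thm:input}
Uniformly in $d\geq1$,
\begin{align}
V(\eps,d)\lesssim d^n+d^{n-m}s^m+d^{n-mq}s^m\ell^{q-1}. \label{eq:three}
\end{align}
If $(A,D)$ is reachable, then $\lesssim$ can be replaced by $\asymp$.
\end{thm}
\begin{proof}
The response to the input has norm at most $c_2d$, where $c_2=\sum_k\|A^kD\|$.
The continuous function $F_d(x)=\min_{\|y\|\leq c_2d}F(x-y)$ therefore satisfies $F_d(x_t)\leq F(A^tx_0+S_t)$.
By \eqref{eq:EF} and Lemma \ref{lem:cvar}(i), the set $\{F_d\leq2\Theta/\eps\}=\cD_\eps+\cB(0,c_2d)$ is an ultimate bound.

Each of its points has a representation \eqref{eq:rep} with the additional vectors $de_1,\dots,de_n$, and with coefficients of total absolute value at most $c_1+nc_2$.
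Apply Lemma \ref{lem:basis} to the enlarged family. The basis consists of $j$ additional vectors and a set $I$ of $n-j$ original ones.
If $I$ is empty, the corresponding points fill a volume $\lesssim d^n$.
Otherwise, let $a$ be the largest size of a lag group in $I$, attained $b$ times. Then $j\leq n-ab$, and as in Lemma \ref{lem:F} the corresponding volume is at most a constant times $\prod_I\|g_{k,i}\|$ times
\begin{align}
d^{n-ab}s^a\ell^{b-1}=d^n(s/d)^a(\ell/d^a)^{b-1}. \label{eq:term}
\end{align}
The products are summable over all bases, so it remains to bound \eqref{eq:term} by the right-hand side of \eqref{eq:three}.
If $a=m$, then $1\leq b\leq q$, and \eqref{eq:term} is largest at $b=1$ or $b=q$.
If $a<m$ and $d\geq\ell$, it is at most $d^n(1+(s/d)^m)$.
If $a<m$ and $d<\ell$, it is at most $s^{m-1}\ell^{2n}\lesssim s^m$. This proves \eqref{eq:three}.

Now let $(A,D)$ be reachable and let $\cD$ be an ultimate bound.
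There is $c_3>0$ such that, for $\|y\|\leq c_3d$ and any $t\geq n$, some admissible deterministic input gives $x_t=y+S_t$ from $x_0=0$.
Thus $\cD-y$ is covering, and \eqref{eq:thick} holds with center $Mz+y$.
For $b\in\{1,q\}$, choose $b$ lags with $M$ injective. Integrate over $z\in\cZ_b$ and over $y\in(\im M)^\perp$ with $\|y\|\leq c_3d$.
The map $(z,y)\mapsto Mz+y$ is invertible, so the argument of \eqref{eq:fub} gives $\vol\cD\gtrsim d^{n-mb}s^m\ell^{b-1}$.
Taking $z=0$ and integrating over $y\in\cB(0,c_3d)$ gives $\vol\cD\gtrsim d^n$.
\end{proof}

\section{Event-triggered Control}\label{sec:event}
As in \cite{Kis22}, the sampling error of an event-triggered loop can be treated as a bounded input.

\subsection{System Model}
Consider
\begin{align}
x_{t+1}=Ax_t+BK\hat x_t+Ew_t, \label{eq:et}
\end{align}
where $\hat x_0=x_0$. For $t\geq1$, the stored state is updated to $\hat x_t=x_t$ if $\|K(\hat x_{t-1}-x_t)\|>\sigma$, and is kept otherwise.
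The pair $(A+BK,E)$ is assumed to satisfy the conditions imposed on \eqref{eq:sys}, and $q$ refers to this pair.

\subsection{Ultimate Boundedness}
\begin{cor}\label{cor:et}
For each fixed $\sigma\geq0$, the loop \eqref{eq:et} has an ultimate bound of volume $O(\eps^{-m/2}\ln^{q-1}(1/\eps))$, which is the optimal order for the periodic controller $u_t=Kx_t$.
If $m=1$, this holds uniformly for $0\leq\sigma\leq\ln(1/\eps)$.
\end{cor}
\begin{proof}
The loop has the form \eqref{eq:sysv} with state matrix $A+BK$, $D=B$, and $v_t=K(\hat x_t-x_t)$, where $\|v_t\|\leq\sigma$.
Apply \eqref{eq:three} with $d=\max\{1,\sigma\}$. If $m=1$, then $q=n$, and we may take $d=\ell$.
The statement on the periodic controller is Theorem \ref{thm:fixed}.
\end{proof}

\subsection{Numerical Example}
The gain can be seen at ordinary risk levels.
Take a plant in companion form with $B=E=e_1$ and a deadbeat gain, so that $A+BK$ is the shift and $P=I_n$.
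For $t\geq n$, the $i$th entry of $x_t$ is $w_{t-i}+v_{t-i}$. Hence
\begin{align*}
G(x)=\prod_{i=1}^n\frac{1+((|x_i|-\sigma)^+)^2}{2}
\end{align*}
satisfies $\EE[G(x_t)]\leq1$, and $\{G\leq1/\eps\}$ is an ultimate bound.
Even the crude estimate
\begin{align*}
\vol\{G\leq1/\eps\}\leq\frac1\eps\int\frac{dx}{G(x)}=\frac{(2\pi+4\sigma)^n}{\eps}
\end{align*}
gives the following comparison for $n=10$. The second column is the limiting volume of \eqref{eq:cheb} for the periodic controller, rounded down. The other two are upper bounds for the new set.
\begin{center}
\begin{tabular}{c|ccc}
$\eps$ & Chebyshev & $\sigma=0$ & $\sigma=0.5$\\ \hline
$0.05$ & $8.1\times10^{11}$ & $2.0\times10^{9}$ & $3.1\times10^{10}$\\
$0.01$ & $2.5\times10^{15}$ & $9.6\times10^{9}$ & $1.6\times10^{11}$
\end{tabular}
\end{center}

\section{Conclusion}\label{sec:conc}
For stable reachable linear systems with i.i.d.\ disturbances of known mean and covariance, this paper found the order in $\eps$ of the minimum volume of worst-case CVaR ultimate bounds and positively invariant sets.
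The exponent $n/2$ of the known balls is optimal for invariant sets and for convex ultimate bounds.
For general ultimate bounds, it becomes $m/2$, with an explicit logarithmic factor, for each system, and $\frac12\min\{n,\lfloor n/2\rfloor+m+1\}$ uniformly over systems.
The leading constants and efficient membership tests for the general nonconvex sets are left open.

\end{document}
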